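# Limits of Generative Learning via Noise-Level Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation learns a density by classifying data against Gaussian noise, and it can be exponentially inefficient in high dimension. The usual remedy is to insert intermediate noise levels and classify among them. We show that this remedy has no polynomial guarantee. For both variance-exploding and variance-preserving noise, we construct smooth densities on $\mathbb R^d$, with bounded log-Sobolev constants, that are far apart in total variation while their Bayes classifiers agree up to $\exp(-cd^{1/5})$. The same densities work for every number, placement and weighting of the noise levels, and for time score matching. Hence no procedure, whatever its running time, can always turn a polynomially accurate noise-level classifier into a sampler. In a well-specified one-parameter model, classification loses a factor $\exp(cd^{1/5})$ in efficiency against maximum likelihood. In contrast, classifying the increments of the noising process against Gaussian noise gives a polynomial guarantee.

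## 1 Introduction

A density can be estimated by training a classifier. In noise-contrastive estimation (NCE), logistic regression separates data from samples of a known reference, usually a Gaussian, and the fitted odds estimate the density ratio (Gutmann & Hyvärinen, 2012). The method needs neither a partition function nor spatial derivatives of the model.

In high dimension, data and noise barely overlap, so a poor estimate of the ratio can classify almost perfectly. Rhodes et al. (2020) called this the *density chasm*. They proposed to cross it by adding noise gradually and classifying each level against the next. Later methods classify all levels jointly (Srivastava et al., 2023; Yadin et al., 2024) or pass to a continuum of levels (Choi et al., 2022; Yu et al., 2025).

Whether these methods remove the exponential dependence on dimension has remained open. Lee et al. (2023) proved an exponential lower bound for a single Gaussian contrast and left the annealed objectives for future work. Chehab et al. (2023) showed that annealing can reduce the error from exponential to polynomial when only the normalizing constant is unknown. Denoising score matching, which uses the same noisy samples, has polynomial guarantees for essentially arbitrary data (Chen et al., 2023; Benton et al., 2024). It is natural to expect the same of classification once there are enough levels.

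We prove that this expectation is false. Our contributions are the following.

- We construct distinct data distributions whose likelihood ratio is almost unchanged, as a function, by adding any amount of noise (Theorem 1). They have bounded log-Sobolev constants, and their first coordinates can be distinguished from a constant number of samples.
- We deduce that every noise-level classification loss, and the time score matching loss, is flat across these distributions up to $\exp(-cd^{1/5})$ (Theorem 2). This rules out any general reduction from sampling to such classification at polynomial accuracy (Theorem 3). It also gives a lower bound on asymptotic variance (Theorem 4).
- We show that a different contrast avoids the obstruction. Logistic regression of reverse increments against Gaussian noise controls the Kullback–Leibler error of a sampler that uses at most 16 proposals per step on average (Theorem 5).

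## 2 Background

For $\kappa\in\{0,1\}$, consider the noising process
$$dY_t=-\kappa Y_t\,dt+\sqrt2\,dB_t .$$
Given $Y_0=x$, we have $Y_t\sim\mathcal N(\alpha_tx,\sigma_t^2\mathrm I)$, where $\alpha_t=e^{-\kappa t}$. The case $\kappa=0$ is variance exploding, with $\sigma_t^2=2t$. The case $\kappa=1$ is variance preserving, with $\sigma_t^2=1-e^{-2t}$. The usual noise schedules for these processes are time changes.

Write $K_t(x,y)$ for the transition density in any dimension, and put $K_t\nu(y)=\int\nu(x)K_t(x,y)\,dx$. The operators $K_t$ form a semigroup of $L^1$ contractions that preserve integrals. For a density $p$, let $p_t=K_tp$. When $\kappa=1$ we also allow $t=\infty$, with $K_\infty\nu=(\int\nu)\gamma$ and $\gamma$ the standard Gaussian density.

A **design** is a random pair $(I,L)$ taking finitely many values, where $L$ is a noise level and $I$ is a side index. Given $(I,L)$, draw $Y\sim p_L$. A classifier $\pi$ sees $(I,Y)$ and predicts $L$. The Bayes classifier and the excess cross-entropy are
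$$\pi_p(l\mid i,y)\propto \mathbb P(L=l\mid I=i)\,p_l(y),\qquad \mathcal E_p(\pi)=\mathbb E_p\log\frac{\pi_p(L\mid I,Y)}{\pi(L\mid I,Y)} .$$
This covers three standard objectives:

- In Gaussian NCE, $L\in\{0,\infty\}$.
- In telescoping estimation, $I$ selects two adjacent levels and $L$ is one of them.
- In multiclass estimation, $I$ is constant and $L$ ranges over all levels.

The infinitesimal version is *time score matching*, which estimates $\partial_t\log p_t$ in $L^2(p_t)$.

Exact classifiers along a chain from $0$ to $\infty$ determine $p$, because the successive density ratios multiply to $p/\gamma$. The question is whether this identification is stable. Is there a design for which
$$\mathrm{TV}(p,p')\le \mathrm{poly}(d)\cdot\mathcal E_p(\pi_{p'})^{a}\tag{1}$$
holds for some fixed $a>0$ and all regular $p,p'$? For spatial scores the analogue holds with no dimension factor, by de Bruijn's identity
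$$\mathrm{KL}(p\,\|\,p')=\int_0^\infty\mathbb E_{p_t}\|\nabla\log p_t-\nabla\log p'_t\|^2\,dt .$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 3 Generative Learning via Classification

Multiplying every $p_t$ by the same function of $y$ leaves all Bayes classifiers unchanged. In general the resulting family is no longer the noising path of any distribution. Our main theorem gives a multiplier for which it is such a path, up to a very small error.

**Theorem 1.** *Let $\kappa\in\{0,1\}$ and let $d$ be sufficiently large. There are a log-concave product density $q$ on $\mathbb R^d$ and functions $f,g:\mathbb R^d\to[-1,1]$ with $\int gq=0$ such that the densities*
$$p^\theta=(1+\theta g)\,q,\qquad |\theta|\le 1/2,$$
*have the following properties.*

*(i) Each $p^\theta$ has log-Sobolev constant at most $C$. Moreover $p^\theta=K_\tau\nu^\theta$, where $\tau\ge cd^{-2/5}$ and $\nu^\theta$ is a density with second moment at most $Cd$. If $\kappa=1$, then $q$ has mean zero and identity covariance.*

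*(ii) The first-coordinate marginals of $p^\theta$ and $p^{\theta'}$ are at total variation distance at least $c|\theta-\theta'|$.*

*(iii) At every noise level $t$,*
$$\|K_t(gq)-f\,q_t\|_1\le\exp(-cd^{1/5}).$$

Part (iii) says that $p^\theta_t$ is very close to $(1+\theta f)q_t$, with one function $f$ for all $t$.

### 3.1 Construction of the densities

The idea is to put a small ripple on the first coordinate and to use the other coordinates as a clock. Noise damps the ripple and advances the clock. We correlate the two so that the amplitude of the ripple is determined by the state of the clock. It then makes no difference whether the clock reached that state through added noise or through a fluctuation in the data.

Set
$$m=\lfloor d^{1/5}\rfloor,\qquad T=1/m,\qquad \omega=8m,\qquad \tau=\omega^{-2}.$$
Let $u(x)=e^{(1-\kappa)x}$, and let $\mu=c_0\,u\,\mathbf 1_{[-\sqrt3,\sqrt3]}$ be a probability density on $\mathbb R$. Write $\mu_r=K_r\mu$ and $Q_r=\mu_r^{\otimes d}$.

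Let $R_s(y,\cdot)$ be the Gaussian density with mean $e^{\kappa s}y+2(1-\kappa)s$ and variance $\sigma_s^2/\alpha_s^2\ge2s$. Completing the square gives
$$u(x)K_s(x,y)=e^{s}u(y)R_s(y,x).\tag{2}$$
Thus $R_s$ would be the exact posterior kernel if $\mu$ were not truncated. It depends on the elapsed time $s$ but not on the starting time. On $\mathbb R^d$ we write $R_s\phi(y)=\int\phi(x)\prod_iR_s(y_i,x_i)\,dx$.

**The ripple.** Let $U_1,\dots,U_m$ be independent and uniform on $[-\frac1{2m},\frac1{2m}]$. Define
$$\chi(x)=\mathbb E\Big(1-2\Big|x-\sum_{j=1}^mU_j\Big|\Big)_+,\qquad h(x)=\chi(x)\cos(\omega x).$$
Then $|h|\le1$, and $h$ vanishes outside $[-1,1]$.

**The clock.** With $b=\int_{-1}^1\mu$, let
$$A=\Big\{y:\ \frac1{d-1}\sum_{i=2}^d\mathbf 1\{|y_i|\le1\}\le be^{T}\Big\}.$$
Under $Q_r$, this event is very likely before time $T-\tau$ and very unlikely between times $T+\tau$ and $5T$.

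**The densities.** Put
$$\phi(y)=\frac{h(y_1)\mathbf 1_A(y)}{10\tau},\qquad f_0=\int_0^TR_s\phi\,ds,\qquad g_0=f_0-\int f_0\,Q_{T+\tau},$$
and define
$$\nu^\theta=(1+\theta g_0)\,Q_{T+\tau},\qquad q=Q_{T+2\tau},\qquad g=\frac{K_\tau(g_0Q_{T+\tau})}{q}.\tag{3}$$
Finally, $f=f_0\mathbf 1_B$, where the set $B$ from Lemma 3 cuts off large noise levels.

### 3.2 Lower bounds for noise-level classification

Write $\pi_\theta$ for the Bayes classifier of $p^\theta$, and $\mathbb E_\theta$ for expectation when the data density is $p^\theta$.

**Theorem 2.** *For all $\theta,\theta'\in[-\frac12,\frac12]$ and every design,*
$$\mathcal E_{p^\theta}(\pi_{\theta'})\le\Big(\mathbb E_\theta\log^2\frac{\pi_\theta(L\mid I,Y)}{\pi_{\theta'}(L\mid I,Y)}\Big)^{1/2}\le\exp(-cd^{1/5}).$$
*For every finite $t\ge0$,*
$$\mathbb E_{p^\theta_t}\big(\partial_t\log p^\theta_t-\partial_t\log p^{\theta'}_t\big)^2\le\exp(-cd^{1/5}).$$

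Together with Theorem 1(ii), this disproves (1) for all designs at once. It also applies to training losses. By the triangle inequality, the empirical cross-entropies of $\pi_\theta$ and $\pi_{\theta'}$ differ by at most $\exp(-cd^{1/5})$ in expected absolute value. This holds at every sample size, even if data points or noise draws are reused.

One might hope to extract a sampler from the classifier in some better way, for example by enforcing the Fokker–Planck equation. The next theorem excludes every such procedure.

**Theorem 3.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all sufficiently large $d$, there are a density $q^*$ and a finite family $\mathcal P$ of densities with the following properties.*

*(i) Every $p\in\mathcal P$ satisfies the log-Sobolev, smoothing and moment bounds of Theorem 1(i).*

*(ii) For every $p\in\mathcal P$, every design and every finite $t$, both $\mathcal E_p(\pi_{q^*})$ and $\mathbb E_{p_t}(\partial_t\log p_t-\partial_t\log q^*_t)^2$ are at most $\exp(-c_\delta d^{1/5})$.*

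*(iii) Every probability measure $\hat p$ satisfies $\max_{p\in\mathcal P}\mathrm{TV}(\hat p,p)\ge1-\delta$.*

Suppose a sampler is given only the classifiers and time scores of $q^*$. Its input is then extremely accurate for every member of $\mathcal P$. Its output law is nevertheless almost singular to one of them.

Exact minimization in a correctly specified model is also inefficient. Let $\mathcal I(\theta)$ be the Fisher information of one clean sample from $p^\theta$. Let
$$\mathcal J(\theta)=\mathbb E_\theta\big(\partial_\theta\log\pi_\theta(L\mid I,Y)\big)^2,$$
which is also the curvature of the population cross-entropy at the true parameter.

**Theorem 4.** *For every $|\theta|<1/2$ and every design,*
$$\mathcal I(\theta)\ge c,\qquad \mathcal J(\theta)\le\exp(-cd^{1/5}).$$
*If $\mathcal J(\theta)=0$, the classification loss does not depend on the parameter. Otherwise, every consistent sequence $\hat\theta_n$ of minimizers of the cross-entropy on $n$ independent examples satisfies*
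$$\sqrt n\,(\hat\theta_n-\theta)\Rightarrow\mathcal N\big(0,1/\mathcal J(\theta)\big).$$

### 3.3 An algorithm based on increments

The classifiers above see one noisy point at a time. We now let a classifier see two consecutive points of the noising path.

Let $p=\nu*\mathcal N(0,v_0\mathrm I)$, where $\int\|x\|^2d\nu\le M$. This includes the densities of Theorem 1. Fix integers $\ell,N\ge1$ and set
$$\eta=\frac1{2d(\ell+1)^2},\qquad v_j=v_0(1+\eta)^j .$$
Draw $X_0\sim p$ and put $X_j=X_{j-1}+\sqrt{\eta v_{j-1}}\,Z_j$, with independent standard Gaussian vectors $Z_j$. Task $j$ is balanced binary classification between
$$(X_j,\,X_{j-1})\qquad\text{and}\qquad(X_j,\,X_j+\sqrt{\eta v_{j-1}}\,Z'),$$
where $Z'$ is fresh standard Gaussian noise. Take any classifier for task $j$, and let $\varepsilon_j$ be its excess cross-entropy. Let $\hat w_j$ be its odds in favor of the first class, clipped to $[1/4,4]$.

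**Algorithm 1 (Sampling).**

1. Draw $y\sim\mathcal N(0,v_N\mathrm I)$.
2. For $j=N,\dots,1$, draw proposals $x\sim\mathcal N(y,\eta v_{j-1}\mathrm I)$ and accept each with probability $\hat w_j(y,x)/4$. Replace $y$ by the first accepted proposal.
3. Return $y$.

**Theorem 5.** *Algorithm 1 makes at most $16N$ classifier evaluations in expectation. Its output law $\hat p$ satisfies*
$$\mathrm{KL}(p\,\|\,\hat p)\le\frac{M}{2v_N}+32N4^{-\ell}+5000\sum_{j=1}^N\varepsilon_j .$$

For $\delta\in(0,1/2)$, put $\Lambda=\log(2+M/(v_0\delta))$. The first two terms sum to at most $\delta$ for suitable $\ell=O(\log(2d\Lambda/\delta))$ and $N=O(d\ell^2\Lambda)$. So an inverse-polynomial excess risk on each task suffices.

## 4 Related Work

The closest lower bound is that of Lee et al. (2023). They showed that NCE against one moment-matched Gaussian can have exponentially small curvature and exponentially large asymptotic error. Liu et al. (2022) studied the flat optimization landscape of NCE. In both works the cause is poor overlap between the classes. Theorems 2–4 hold even when adjacent classes overlap almost completely. Our exponent is $d^{1/5}$, whereas Lee et al. obtain $d$ for their single contrast.

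The positive results of Chehab et al. (2023) concern the normalizing constant of a density whose shape is known. Theorem 4 shows that they do not extend to one unknown shape parameter along the Gaussian noising paths considered here.

Time score methods recover a density ratio by integrating over $t$ at a fixed point (Choi et al., 2022; Yu et al., 2025). This requires accuracy at that point for all $t$, including levels at which the point is atypical. Srivastava et al. (2023) pointed out the corresponding distribution shift in telescoping estimation. That observation concerns one way of combining classifiers. Theorem 3 concerns all ways, and its competing explanations are exact noising paths of regular densities.

Yadin et al. (2024) and Guth et al. (2025) combine classification or time score matching with a denoising loss. Our lower bounds do not apply to these combined objectives. They show that, in the worst case, the denoising term cannot simply be dropped. Score matching at a single level is known to fail under poor isoperimetry (Koehler et al., 2023). Our examples have bounded log-Sobolev constants, so the mechanism is different.

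The construction uses classical tools: a Doob transform in (2), Duhamel's formula, and a cutoff formed by repeated convolution. Theorem 5 is elementary and is included for comparison. Its ingredients appear in conditional NCE (Ceylan & Gutmann, 2018), recovery likelihood (Gao et al., 2021) and discriminator rejection sampling (Azadi et al., 2019). Chen et al. (2026) use rejection sampling for diffusion steps when scores are available.

## 5 Conclusion

Adding noise levels does not give classification the guarantees of denoising score matching. For both standard noising processes, a classifier can be within $\exp(-cd^{1/5})$ of optimal for distributions that are far apart. Classifying increments restores a polynomial guarantee. We do not know the best exponent in place of $1/5$. Our proof uses time homogeneity, so it does not cover other bridges, such as linear interpolation or geometric tempering.

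## A Proofs

We take $d$, and hence $m$, sufficiently large. A quantity is *negligible* if its absolute value is at most $Ce^{-cm}$, uniformly in the time parameters involved. Since $d<(m+1)^5$, negligibility is preserved by square roots and by multiplication by fixed powers of $d$. For integrable functions, $\psi\approx\psi'$ means that $\|\psi-\psi'\|_1$ is negligible. Lemmas 1–4 are given in A.6.

### A.1 Proof of Theorem 1

**Boundedness.** The set $A$ does not involve the first coordinate. So Lemma 2 gives
$$\|R_s\phi\|_\infty\le\frac{e^{-s/(4\tau)}+2^{-m}}{10\tau}.\tag{4}$$
Integrating, $|f_0|\le 0.4+T2^{-m}/(10\tau)\le1/2$. Hence $|f|\le1$ and $|g_0|\le1$. By (3), $g$ is a conditional expectation of $g_0$. Therefore $|g|\le1$, $\int gq=0$ and $p^\theta=K_\tau\nu^\theta$.

**Part (i).** The density $\mu$ is log-concave, and it is bounded above and below on a fixed interval that supports it. It therefore has a bounded log-Sobolev constant. Log-concavity and this bound, up to a constant, survive scaling by $\alpha_r\le1$, convolution with a Gaussian of bounded variance, and taking products. So both hold for $q$.

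Since $p^\theta/q\in[1/2,3/2]$, the Holley–Stroock perturbation principle increases the log-Sobolev constant by at most a factor of 3. The moment bound follows from $\nu^\theta\le\frac32Q_{T+\tau}$. If $\kappa=1$, then $\mu$ is uniform with mean zero and variance one, and $K_r$ preserves these two moments.

**Part (iii).** For $t\ge T+\tau$, define the signed density
$$\Gamma_t=\int_0^{T+\tau}K_{t-r}(\phi Q_r)\,dr .$$
It evolves exactly under the noise: $K_s\Gamma_t=\Gamma_{t+s}$.

The function $\phi$ is local in the sense of Lemma 1, and $\|\phi\|_\infty\le Cm^2$. Hence
$$K_{t-r}(\phi Q_r)\approx(R_{t-r}\phi)\,Q_t\qquad(0\le r\le t\le5T).\tag{5}$$
In this range, the left side of (5) has negligible $L^1$ norm in each of two cases:

- **(a)** $r\ge T+\tau$. The norm is at most $\|\phi\|_\infty Q_r(A)$, and Lemma 3 applies.
- **(b)** $r\le t-T$. Use (4), (5) and $T/(4\tau)=16m$.

For $T+\tau\le t\le5T$, apply (5), then (b), then (a):
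$$f_0Q_t\approx\int_{t-T}^tK_{t-r}(\phi Q_r)\,dr\approx\int_0^tK_{t-r}(\phi Q_r)\,dr\approx\Gamma_t.\tag{6}$$
At $t=3T$, case (b) covers the whole integral defining $\Gamma_t$. By contraction,
$$\Gamma_t\approx0\qquad\text{for all }t\ge3T.\tag{7}$$

We claim that $fQ_t\approx\Gamma_t$ for every $t\ge T+\tau$. There are three ranges.

- For $t\le3T$, this follows from (6), because $Q_t(B^c)$ is negligible.
- For $3T\le t\le5T$, (6) and (7) give $f_0Q_t\approx0$. Since $|f|\le|f_0|$, both sides of the claim have negligible norm.
- For $t\ge5T$, use (7) and the fact that $Q_t(B)$ is negligible.

The integral of $\Gamma_t$ does not depend on $t$, so it is negligible by (7). By (6), $\int f_0Q_{T+\tau}$ is then negligible, and $g_0Q_{T+\tau}\approx\Gamma_{T+\tau}$. Applying the contraction $K_{t+\tau}$ gives, for every finite $t\ge0$,
$$K_t(gq)\approx\Gamma_{T+2\tau+t}\approx fQ_{T+2\tau+t}=fq_t .$$
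If $\kappa=1$ and $t=\infty$, then $K_\infty(gq)=0$, and $\|f\gamma\|_1\le Q_\infty(B)$ is negligible.

**Part (ii).** We test $gq\approx\Gamma_{T+2\tau}$ against $\cos(\omega y_1)$. Write $s=T+2\tau-r$. Independence of the coordinates under $Q_r$ gives
$$\int\cos(\omega y_1)\,\Gamma_{T+2\tau}(y)\,dy=\frac1{10\tau}\int_0^{T+\tau}Q_r(A)\,e^{-\sigma_s^2/(2\tau)}H(r)\,dr,\tag{8}$$
where
$$H(r)=\int\cos(\omega\alpha_sx)\cos(\omega x)\,\chi(x)\,\mu_r(x)\,dx .$$
In this range $s\le\sigma_s^2\le2s$ and $|H|\le1$. The part of (8) with $s>m^{-3/2}$ is therefore $O(me^{-32\sqrt m})$.

For $s\le m^{-3/2}$, we have $\omega|1-\alpha_s|\le8/\sqrt m$. Thus
$$H(r)\ge\int\cos^2(\omega x)\,\chi(x)\,\mu_r(x)\,dx-8/\sqrt m .$$
Since $\mathbb E|\sum_jU_j|\le(12m)^{-1/2}$, we have $\chi\ge1/4$ on $[-1/4,1/4]$. By Lemma 1(a), $\mu_r\ge c$ on that interval. Hence $H(r)\ge c_1$ for an absolute constant $c_1>0$.

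In this part of (8) the integrand is nonnegative, so we may keep only $r\in[T-2\tau,T-\tau]$. There $Q_r(A)\ge1/2$ by Lemma 3, and $\sigma_s^2\le8\tau$. It follows that
$$\int\cos(\omega y_1)\,g(y)q(y)\,dy\ge\frac{c_1e^{-4}}{20}-o(1)\ge c.\tag{9}$$
Since $p^\theta-p^{\theta'}=(\theta-\theta')gq$, this proves (ii). ∎

### A.2 Proof of Theorem 2

Let $F_t=K_t(gq)/q_t$. Then $|F_t|\le1$ and $p_t^\theta=(1+\theta F_t)q_t$. By Theorem 1(iii) and $|F_t-f|\le2$,
$$\sup_t\mathbb E_{q_t}(F_t-f)^2\quad\text{is negligible.}\tag{10}$$

**Classifiers.** On $[-1,1]$, the map $z\mapsto(1+\theta z)/(1+\theta'z)$ is 4-Lipschitz and takes values in $[1/3,3]$. Also $p_t^{\theta'}\le\frac32q_t$. So Lemma 4 applies with $D=3$, with $\bar\rho=(1+\theta f)/(1+\theta'f)$, and with negligible $\varepsilon$. This proves the second inequality in the first display of the theorem. The first inequality is Cauchy–Schwarz.

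**Time scores.** We have $|\partial_t\log(p_t^\theta/p_t^{\theta'})|\le4|\partial_tF_t|$. It suffices to show that $\mathbb E_{q_t}(\partial_tF_t)^2$ is negligible.

Put $s=t+\tau$. Let $X\sim Q_{T+\tau}$ and $Y=\alpha_sX+\sigma_sZ$, with $Z$ standard Gaussian, so that $Y\sim q_t$. Define
$$S_j=\frac{(\partial_s^jK_s)(X,Y)}{K_s(X,Y)},\qquad j=1,2.$$
Direct differentiation gives
$$S_1=\frac{\dot\sigma_s}{\sigma_s}\big(\|Z\|^2-d\big)+\frac{\dot\alpha_s}{\sigma_s}\langle X,Z\rangle .$$
Likewise, $S_2$ is a polynomial of degree at most four in $(X,Z)$. The coefficients of both are bounded by fixed powers of $d$, uniformly in $s\ge\tau$. The coordinates of $X$ and $Z$ have bounded moments of each fixed order. Hence $\mathbb E|S_1|^3+\mathbb E|S_2|\le d^C$.

Let $e_t=(F_t-f)q_t$, and let $\varepsilon>0$ be a negligible upper bound on $\sup_t\|e_t\|_1$. We can write
$$e_t(y)=\int\big(g_0(x)-f(y)\big)Q_{T+\tau}(x)K_s(x,y)\,dx .$$
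Because $f$ does not depend on $t$, this gives $\|\partial_t^2e_t\|_1\le2d^C$. Taylor's formula on $[t,t+\sqrt\varepsilon]$ then yields
$$\|\partial_te_t\|_1\le(2+d^C)\sqrt\varepsilon .$$

Now $q_t\,\partial_tF_t=\partial_te_t-(F_t-f)\,\partial_tq_t$, and $\partial_t\log q_t(Y)=\mathbb E[S_1\mid Y]$. By (10) and Cauchy–Schwarz, $\mathbb E_{q_t}|\partial_tF_t|$ is negligible.

Finally, $\partial_tF_t(Y)=\mathbb E[(g_0(X)-F_t(Y))S_1\mid Y]$, so $\mathbb E_{q_t}|\partial_tF_t|^3\le8d^C$. Therefore
$$\mathbb E_{q_t}|\partial_tF_t|^2\le\big(\mathbb E_{q_t}|\partial_tF_t|\big)^{1/2}\big(\mathbb E_{q_t}|\partial_tF_t|^3\big)^{1/2}$$
is negligible. ∎

### A.3 Proof of Theorem 3

Split the coordinates into $k$ blocks, each of size at least $\lfloor d/k\rfloor$, where $k$ will depend only on $\delta$. Apply Theorem 1 to each block. Let $q^*$ be the product of the base densities. Let $\mathcal P$ consist of the $2^k$ products $p^{\boldsymbol\theta}$ with $\boldsymbol\theta\in\{\pm\frac12\}^k$. Part (i) follows by tensorization, using the smallest of the smoothing times.

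The ratio $p_t^{\boldsymbol\theta}/q_t^*=\prod_j(1+\theta_jF_t^{(j)})$ lies in $[2^{-k},2^k]$. It differs from $\prod_j(1+\theta_jf^{(j)})$ by at most $2^k\sum_j|F_t^{(j)}-f^{(j)}|$. Lemma 4 and (10) give the classification bound in (ii). Time scores add over blocks, so Theorem 2 gives the other bound.

For (iii), let $\beta_j$ be the Hellinger affinity between the two possible densities on block $j$. Theorem 1(ii) and the inequality $\beta_j^2\le1-\mathrm{TV}^2$ give $\beta_j\le1-c$. Take $\boldsymbol\theta$ uniform, and take densities with respect to a common dominating measure. By Cauchy–Schwarz,
$$\mathbb E_{\boldsymbol\theta}\big[1-\mathrm{TV}(\hat p,p^{\boldsymbol\theta})\big]\le\int\sqrt{\hat p}\;\mathbb E_{\boldsymbol\theta}\sqrt{p^{\boldsymbol\theta}}\le\Big(\int\big(\mathbb E_{\boldsymbol\theta}\sqrt{p^{\boldsymbol\theta}}\big)^2\Big)^{1/2}=\prod_{j=1}^k\Big(\frac{1+\beta_j}2\Big)^{1/2}.$$
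This is at most $\delta$ when $k=\lceil C\log(1/\delta)\rceil$. ∎

### A.4 Proof of Theorem 4

By (9),
$$\mathcal I(\theta)=\int\frac{g^2q}{1+\theta g}\ge\frac23\Big(\int|g|q\Big)^2\ge c .$$
Put $G=F_L(Y)/(1+\theta F_L(Y))$. Bayes' formula gives
$$\partial_\theta\log\pi_\theta(L\mid I,Y)=G-\mathbb E_\theta[G\mid I,Y].$$
Conditional expectation minimizes squared error, and $z\mapsto z/(1+\theta z)$ is 4-Lipschitz on $[-1,1]$. Thus
$$\mathcal J(\theta)\le\mathbb E_\theta\Big(G-\frac{f(Y)}{1+\theta f(Y)}\Big)^2\le24\sup_t\mathbb E_{q_t}(F_t-f)^2,$$
which is negligible by (10).

If $\mathcal J(\theta)=0$, then $F_L(Y)$ is almost surely a function of $(I,Y)$. It cancels from Bayes' formula at every parameter value, so the loss is constant.

Otherwise we use the classical theorem on estimating equations (van der Vaart, 1998, Theorem 5.41). It states that consistent zeros of an empirical mean of $\psi_\theta$ are asymptotically normal with variance $\mathbb E\psi_\theta^2/(\mathbb E\partial_\theta\psi_\theta)^2$. Sufficient conditions are that $\psi_\theta$ has mean zero at the true parameter, that it and its first two derivatives are continuous and bounded, and that $\mathbb E\partial_\theta\psi_\theta\ne0$.

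Take $\psi_\theta=\partial_\theta\log\pi_\theta$. Boundedness follows from $|F_t|\le1$ and $|\theta|\le1/2$. Differentiating $\sum_l\pi_\theta(l\mid i,y)=1$ gives $\mathbb E\psi_\theta=0$ and $\mathbb E\psi_\theta^2=-\mathbb E\partial_\theta\psi_\theta=\mathcal J(\theta)$. Consistent minimizers are interior, and hence are zeros, with probability tending to one. ∎

### A.5 Proof of Theorem 5

Each proposal is accepted with probability at least $1/16$. This gives the bound on evaluations.

Fix $j$. Let $\mathsf P$ and $\mathsf Q$ be the laws of the pair $(y,x)$ in the two classes of task $j$. They have the same $y$-marginal. Put $w=d\mathsf P/d\mathsf Q$, and let $\bar w$ be $w$ clipped to $[1/4,4]$.

**Clipping error.** Write $X_0=U+\sqrt{v_0}Z_0$ with $U\sim\nu$. Set $\xi=(y-U)/\sqrt{v_j}$ and $z=(x-y)/\sqrt{\eta v_{j-1}}$. In both classes, $(\xi,z)$ is jointly Gaussian with standard marginals and is independent of $U$. Under $\mathsf Q$ the two vectors are independent. Under $\mathsf P$, matching coordinates have squared correlation $\zeta=\eta/(1+\eta)$.

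Let $W$ be the likelihood ratio of $(U,\xi,z)$, so that $w=\mathbb E_{\mathsf Q}[W\mid y,x]$. For $a\in\{-\ell,\ell+2\}$, Jensen's inequality and a Gaussian integral give
$$\mathbb E_{\mathsf Q}w^a\le\mathbb E_{\mathsf Q}W^a=(1-\zeta)^{(1-a)d/2}\big(1-(\ell+1)^2\zeta\big)^{-d/2}\le2 .$$
The last step holds because each factor is at most $\sqrt2$, by Bernoulli's inequality. Since $(w-\bar w)^2\le4^{-\ell}(w^{\ell+2}+w^{-\ell})$, we obtain
$$\mathbb E_{\mathsf Q}(w-\bar w)^2\le4\cdot4^{-\ell}.$$

**Estimation error.** By Pinsker's inequality, the squared error of the predicted class probability has $\mathsf Q$-mean at most $\varepsilon_j$. The map from a probability to its clipped odds is 25-Lipschitz. Hence $\mathbb E_{\mathsf Q}(\bar w-\hat w_j)^2\le625\,\varepsilon_j$.

**Accumulation.** The accepted proposal has density $\hat w_j/\mathbb E_{\mathsf Q}[\hat w_j\mid y]$ with respect to the Gaussian proposal. Using $\log z\le z-1$ and $\mathbb E_{\mathsf Q}[w\mid y]=1$, the mean conditional divergence at step $j$ is
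$$\mathbb E_{\mathsf Q}\Big[w\log\frac w{\hat w_j}+\log\mathbb E_{\mathsf Q}[\hat w_j\mid y]\Big]\le\mathbb E_{\mathsf Q}\frac{(w-\hat w_j)^2}{\hat w_j}\le32\cdot4^{-\ell}+5000\,\varepsilon_j .$$
By convexity, the divergence at initialization is at most $M/(2v_N)$. The chain rule for the Markov chain $X_N,\dots,X_0$ and the data-processing inequality complete the proof. ∎

### A.6 Additional Lemmas

For $x\in\mathbb R$, let $[x]=x$ if $|x|\le1$, and let $[x]=*$ otherwise. A function on $\mathbb R^d$ is *local* if it depends only on $([x_1],\dots,[x_d])$.

**Lemma 1.** *(a) We have $\mu_r(y)=c_0e^ru(y)a_r(y)$ with $0\le a_r\le1$. For $|y|\le5/4$ and $r\le5T$, the quantity $1-a_r(y)$ is negligible.*

*(b) If $\psi$ is local and $|\psi|\le1$, then $K_s(\psi Q_r)\approx(R_s\psi)Q_{r+s}$ whenever $r,s\ge0$ and $r+s\le5T$.*

*Proof.* By (2), the formula in (a) holds with $a_r(y)=R_r(y,[-\sqrt3,\sqrt3])$. In the stated range, this Gaussian has mean in $[-3/2,3/2]$ and variance at most $11/m$. The Gaussian tail bound proves (a).

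For (b), assume $s>0$. Let $P(y,x)=\mu_r(x)K_s(x,y)/\mu_{r+s}(y)$ be the true one-dimensional posterior kernel. Then
$$K_s(\psi Q_r)(y)=Q_{r+s}(y)\int\psi(x)\prod_iP(y_i,x_i)\,dx .$$
The images of $P(y,\cdot)$ and $R_s(y,\cdot)$ under $x\mapsto[x]$ are at $L^1$ distance at most $2\int_{-1}^1|P(y,x)-R_s(y,x)|\,dx$. This distance is subadditive over products. So the norm to be bounded is at most
$$2d\int\mu_{r+s}(y)\int_{-1}^1|P(y,x)-R_s(y,x)|\,dx\,dy .$$
By (2) and (a), this equals
$$2d\int_{-1}^1c_0e^ru(x)\int K_s(x,y)\,|a_r(x)-a_{r+s}(y)|\,dy\,dx .$$
For $|y|\le5/4$, the difference is negligible by (a). The remaining $y$ have negligible mass under $K_s(x,\cdot)$, since its mean lies in $[-1,1]$ and its variance is at most $10/m$. ∎

**Lemma 2.** *For all $s\ge0$, $\|R_sh\|_\infty\le e^{-s/(4\tau)}+2^{-m}$.*

*Proof.* The tent function $(1-2|x|)_+$ has a nonnegative Fourier transform and equals one at the origin. It can therefore be written as $\int e^{i\xi x}\lambda(d\xi)$ for a probability measure $\lambda$. Consequently
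$$h(x)=\mathrm{Re}\int e^{i(\omega+\xi)x}\Big(\frac{\sin(\xi/2m)}{\xi/2m}\Big)^m\lambda(d\xi).$$
The variance of $R_s$ is at least $2s$. Applying $R_s$ thus multiplies the modulus of the integrand by at most $e^{-s(\omega+\xi)^2}$. If $|\xi|\le\omega/2$, this factor is at most $e^{-s/(4\tau)}$. If $|\xi|>\omega/2=4m$, the $m$-th power is at most $2^{-m}$ in absolute value. ∎

**Lemma 3.** *(a) $Q_r(A^c)$ is negligible for $r\le T-\tau$, and $Q_r(A)$ is negligible for $T+\tau\le r\le5T$.*

*(b) There is a set $B$ such that $Q_r(B^c)$ is negligible for $r\le3T$, and $Q_r(B)$ is negligible for all $r\ge5T$. The latter includes $r=\infty$ when $\kappa=1$.*

*Proof.* By Lemma 1(a), for $r\le5T$ the mass $\int_{-1}^1\mu_r$ differs negligibly from $be^r$. In each range of (a), it therefore lies on the appropriate side of $be^T$, at distance at least $b\tau/2$. Hoeffding's inequality bounds the exceptional probability by $\exp(-(d-1)b^2\tau^2/2)$. This is negligible because $d\ge m^5$ and $\tau=1/(64m^2)$.

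For (b), put $\beta=\pi/\sqrt3$ and $V(r)=\int\cos(\beta y)\mu_r(y)\,dy$. Explicitly,
$$V(r)=-\frac{e^{-\beta^2r}}{1+\beta^2}\quad(\kappa=0),\qquad V(r)=e^{-\beta^2\sigma_r^2/2}\,\frac{\sin(\pi e^{-r})}{\pi e^{-r}}\quad(\kappa=1).$$
In both cases $V$ is smooth near zero with $V'(0)>0$. It also extends continuously to $[0,\infty]$, and $V(r)>V(0)$ on $(0,\infty]$. Hence, for small $T$,
$$V(r)\le V(4T)-cT\quad(r\le3T),\qquad V(r)\ge V(4T)+cT\quad(r\ge5T).$$
Take $B=\{y:\ d^{-1}\sum_i\cos(\beta y_i)\le V(4T)\}$. Hoeffding's inequality bounds both exceptional probabilities by $e^{-cdT^2}$, which is negligible. ∎

**Lemma 4.** *Let $p,p'$ be densities such that $\rho_t=p_t/p'_t\in[1/D,D]$ for all $t$. Suppose that one function $\bar\rho$ satisfies $\mathbb E_{p'_t}(\rho_t-\bar\rho)^2\le\varepsilon$ for all $t$. Then, for every design,*
$$\mathbb E_p\log^2\frac{\pi_p(L\mid I,Y)}{\pi_{p'}(L\mid I,Y)}\le D^3\varepsilon .$$

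*Proof.* Put $\rho=\rho_L(Y)$ and $\tilde\rho=\mathbb E_{p'}[\rho\mid I,Y]$. By Bayes' formula, $\pi_p/\pi_{p'}=\rho/\tilde\rho$. The logarithm is $D$-Lipschitz on $[1/D,D]$, and changing measure from $p$ to $p'$ costs a factor of at most $D$. The left side is therefore at most
$$D^3\,\mathbb E_{p'}(\rho-\tilde\rho)^2\le D^3\,\mathbb E_{p'}\big(\rho-\bar\rho(Y)\big)^2\le D^3\varepsilon .\qquad∎$$
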